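# A short proof of asymptotic normality for the imprecise Dirichlet process rank-sum test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imprecise Dirichlet process (IDP) of Benavoli, Mangili, Ruggeri and Zaffalon gives a Bayesian test on $P(X\le Y)$ without a choice of base measure. The consistency of the test rests on the asymptotic normality of its lower and upper posterior distributions. We derive this from an exact integration by parts identity, whose coefficient is the Mann–Whitney variance formula evaluated at a posterior draw. The proof needs no linear approximation, no computation of posterior second moments and no central limit theorem. Its only asymptotic input is the Glivenko–Cantelli theorem. It covers ties and unequal sample sizes, and it gives convergence in total variation with a finite-sample bound.

## 1. Introduction

Since Ferguson (1973), the Dirichlet process (DP) has been the standard prior for an unknown distribution. One of its first uses was to estimate $P(X\le Y)$, where it leads to the Mann–Whitney statistic. Benavoli et al. (2014) let the base measure range over all probability measures and called the resulting class of priors the imprecise DP (IDP). This class gives $P(X\le Y)$ a lower and an upper posterior distribution, on which they based the IDP rank-sum test. Their main result, Theorem 4 of that paper, says that the lower distribution is asymptotically normal, with the same variance as the Mann–Whitney statistic.

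Their argument approximates the posterior variable in mean square by a sum of independent terms. It expresses the posterior variance as a trace, expands the trace into four sums, takes their limits from the theory of U-statistics, and computes a covariance with the approximating sum. Its centering also needs a correction, which we give in Section 4.1.

Other proofs can be assembled from the literature on the Bayesian bootstrap. One can combine the functional limit theorem of Lo (1987) with the conditional delta method (van der Vaart and Wellner, 1996, Sec. 3.9), or use strong approximations as Gu and Ghosal (2008) do for ROC curves. Randomly weighted U-statistics were treated by Janssen (1994). The most elementary route we know applies the decomposition of Hoeffding (1948) and handles the linear part as in Ray and van der Vaart (2021, Sec. 2.1). It requires three things:

1. showing that the degenerate term, the prior mass and the random normalizing constants have negligible effect on the scale $n^{-1/2}$;
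2. a central limit theorem for triangular arrays, with a check of its hypothesis;
3. convergence of the variance formula evaluated at estimated distributions.

In this paper we keep only a version of the third step. The variable of interest $g$ is bilinear in two Dirichlet vectors, and one integration by parts in each gives
$$
\mathcal E[(g-\mathcal E g)\,\varphi(g)]=\mathcal E[\tau\,\varphi'(g)],
$$
where $\tau$ is the variance formula itself, evaluated at the posterior. With constant $\tau$ this identity characterizes the normal law. Asymptotic normality therefore follows from posterior consistency.

The two general tools are known, and we include their short proofs. Dirichlet integration by parts expresses the reversibility of the Wright–Fisher diffusion; see Gan et al. (2017) for the associated Stein operator and Last and Picker (2026) for a general calculus. The passage from such an identity to a normal approximation is due to Stein (1986); see also Cacoullos et al. (1994). Chatterjee (2009) and Nourdin and Peccati (2009) produce $\tau$ by integration by parts for functions of Gaussian variables, and Liu (2026) uses Stein kernels for log-concave bilinear forms.

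The closest work in method is Rosa (2026), who proves semiparametric Bernstein–von Mises theorems by integration by parts and Stein's method. He treats dominated models, including histograms with Dirichlet priors, using localization and the bounded Lipschitz distance. Our contribution is the explicit identity for the rank-sum posterior (Lemma 3) and the resulting proof, which needs no likelihood and no localization.

## 2. Dirichlet process

We write $Dp(s,\alpha^*)$ for the DP on $\mathbb R$ with strength $s>0$ and base probability measure $\alpha^*$. The symbols $\mathcal E$ and $\mathcal P$ denote expectation and probability with the data held fixed. We use two textbook facts (Ferguson, 1973; Ghosh and Ramamoorthi, 2003, Ch. 3).

**(a)** Let $p=(p_0,\dots,p_n)$ be a positive probability vector and $N>0$. Let $\xi_i\sim Gamma(Np_i,1)$ be independent, with sum $S$. Then $W=\xi/S$ has law $Dir(Np)$ and is independent of $S$. Moreover $\mathcal E[W]=p$ and $\mathcal E[S]=N$.

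**(b)** Under the prior $Dp(s,\alpha^*)$, the posterior given $X_1,\dots,X_n$ is the law of
$$
w_0P_0+\sum_{i=1}^n w_i\delta_{X_i},
$$
where $(w_0,\dots,w_n)\sim Dir(s,1,\dots,1)$ and $P_0\sim Dp(s,\alpha^*)$ are independent. The mean of $P_0$ is $\alpha^*$, and $P_0=\delta_x$ if $\alpha^*=\delta_x$.

For vectors $a,b$, denote their covariance under the weights $W=(w_0,\dots,w_n)^T$ by
$$
C_W(a,b)=\sum_i w_ia_i\,(b_i-W^Tb).
$$

**Lemma 1.** *If $W\sim Dir(Np)$, then for all $a,b\in\mathbb R^{n+1}$ and $\varphi\in C^1(\mathbb R)$,*
$$
\mathcal E\big[(W-p)^Ta\;\varphi(W^Tb)\big]=\frac1N\,\mathcal E\big[C_W(a,b)\,\varphi'(W^Tb)\big].
$$

All proofs are collected in the Appendix.

## 3. IDP model for $P(X\le Y)$

Fix $s>0$. The IDP is the class of all priors $Dp(s,\alpha^*)$. By (b), the posterior mean of $\int f\,dP$ for bounded measurable $f$ is $\big(s\int f\,d\alpha^*+\sum_if(X_i)\big)/(s+n)$. Its bounds over the class are found by replacing $\int f\,d\alpha^*$ with $\inf f$ and $\sup f$. For $n=0$ and $n\ge1$ these are Theorems 1 and 2 of Benavoli et al. (2014).

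Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent i.i.d. sequences with arbitrary distribution functions $F_X$ and $F_Y$. We observe the first $n_1$ and $n_2$ terms, and put $N_k=n_k+s$. Let $h(x,y)$ be $1$ for $x<y$ and $0$ for $x>y$. On the diagonal let $h$ be a fixed constant in $[0,1]$. Define
$$
\theta=\iint h\,dF_X\,dF_Y,\qquad \hat\theta=\frac1{n_1n_2}\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}h(X_i,Y_j).
$$
The diagonal value $1$ gives $\theta=P(X\le Y)$, and $1/2$ gives the usual treatment of ties.

Give the two unknown laws $P_1,P_2$ independent priors from the IDP, and let $\Theta=\iint h\,dP_1\,dP_2$. The *lower* and *upper distributions* are given by the infimum and the supremum, over these priors, of the posterior probability $\mathcal P[\Theta>c]$.

**Lemma 2.** *Let $W=(w_0,\dots,w_{n_1})^T$ and $V=(v_0,\dots,v_{n_2})^T$ be independent $Dir(s,1,\dots,1)$ vectors. Take a point $X_0$ above, and a point $Y_0$ below, all the observations. Then the lower distribution is the law of*
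$$
g=W^TAV,\qquad A=\big(h(X_i,Y_j)\big)_{0\le i\le n_1,\;0\le j\le n_2}.
$$
*Exchanging the positions of $X_0$ and $Y_0$ gives the upper distribution.*

This representation is due to Benavoli et al. (2014, Theorem 3 and Corollary 1), and we reprove it for completeness. From now on $g$ is either of the two variables, since the positions of $X_0,Y_0$ play no further role.

Let $p=\mathcal E[W]$, $q=\mathcal E[V]$ and $\mu=\mathcal E[g]=p^TAq$. The posterior draws of the two distribution functions are
$$
F=\sum_{i=0}^{n_1}w_iI_{[X_i,\infty)},\qquad G=\sum_{j=0}^{n_2}v_jI_{[Y_j,\infty)},
$$
and their means are denoted by $\bar F$ and $\bar G$.

## 4. Asymptotic consistency

For independent variables $X,X',Y,Y'$, consider the two covariances
$$
Cov\,[h(X,Y),h(X,Y')],\qquad Cov\,[h(X,Y),h(X',Y)].\tag{1}
$$
Call them $\sigma_1^2,\sigma_2^2$ when $X,X'\sim F_X$ and $Y,Y'\sim F_Y$. Call them $\tau_1,\tau_2$ when $X\sim F$, $X'\sim\bar F$ and $Y,Y'\sim G$, with $W,V$ held fixed. Set
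$$
\nu=\frac{\sigma_1^2}{n_1}+\frac{\sigma_2^2}{n_2},\qquad
\tau=\frac{\tau_1}{N_1}+\frac{\tau_2}{N_2},\qquad
\varepsilon=\frac1{n_1}+\frac1{n_2},\qquad
\sigma^2=\sigma_1^2+\sigma_2^2 .
$$
Thus $\nu$ is the usual asymptotic variance of $\hat\theta$, and $\tau$ is its posterior counterpart.

**Lemma 3.** *For all data and all $\varphi\in C^1(\mathbb R)$,*
$$
\mathcal E[(g-\mu)\,\varphi(g)]=\mathcal E[\tau\,\varphi'(g)].\tag{2}
$$

As $F,\bar F$ approach $F_X$ and $G$ approaches $F_Y$, each $\tau_k$ approaches $\sigma_k^2$. This gives the main theorem.

**Theorem 1.** *For almost every pair of data sequences, the lower and the upper distribution have the following properties as $n_1,n_2\to\infty$.*

*(i) The mean $\mu$ tends to $\theta$, and the variance is $\nu+o(\varepsilon)$.*

*(ii) If $\varepsilon/\nu$ stays bounded, the total variation distance between the law of $g$ and $N(\hat\theta,\nu)$ tends to zero.*

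*(iii) If $n_1=n_2=n$, the law of $\sqrt n\,(g-\hat\theta)$ converges weakly to $N(0,\sigma^2)$. This includes the case $\sigma=0$.*

*In (ii) and (iii), $\hat\theta$ may be replaced by $\mu$.*

Parts (i) and (iii) for the lower distribution are Theorem 4 of Benavoli et al. (2014), with the centering made explicit. The condition in (ii) holds if $\sigma>0$ and $n_1/n_2$ stays between two positive constants. If both $\sigma_k$ are positive, it holds whatever the ratio of the sample sizes.

The proof also gives a bound for every data set. Let $D_1,D_2$ be the uniform distances of the two empirical distribution functions from $F_X,F_Y$, and put
$$
\Delta=\sum_{k=1}^2\Big(D_k+\frac s{N_k}+\frac3{\sqrt{N_k}}\Big).
$$
Then, whenever $\nu>0$,
$$
d_{TV}\big(g,\,N(\hat\theta,\nu)\big)\le\frac{16\,\Delta\,\varepsilon}{\nu}+\frac{s\,\varepsilon}{\sqrt\nu}.\tag{3}
$$

### 4.1. Calibration and choice of the center

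For $\gamma\in(0,1)$, the IDP test declares $\theta>1/2$ if the lower probability of $\Theta>1/2$ exceeds $1-\gamma$. It is indeterminate if only the upper probability does.

Let $n_1=n_2=n$ and $\sigma>0$. To describe the test under repeated sampling, we use the classical fact that $Z_n=\sqrt n(\hat\theta-\theta)/\sigma$ converges in law to $N(0,1)$ (van der Vaart, 1998, Theorem 12.6). The proof of Theorem 1 does not use this fact.

**Corollary 1.** *Let $n_1=n_2\to\infty$ and $\sigma>0$. The probability that the test declares $\theta>1/2$ tends to $0$, $\gamma$ or $1$ according as $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$. The probability that it is indeterminate tends to zero.*

Benavoli et al. (2014) describe the limit as a normal law with mean $\theta$. This is correct in the sense of (i). Their appendix also asserts that $\sqrt n(g-\theta)$ tends to $N(0,\sigma^2)$, and that assertion is false for $\sigma>0$. Indeed, by (ii),
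$$
\mathcal P\big[\sqrt n\,(g-\theta)\le\sigma t\big]=\Phi(t-Z_n)+o(1)\quad\text{almost surely},
$$
where $\Phi$ is the standard normal distribution function. The right side remains random in the limit, and its average over the data tends to $\Phi(t/\sqrt2)$. So the assertion fails both conditionally and unconditionally.

The discrepancy comes from using the variance given the data in place of the total variance. The center on the scale $n^{-1/2}$ has to depend on the data, and Corollary 1 shows that their conclusions about the test then hold.

## 5. Conclusions

The lower and upper distributions of the IDP rank-sum test satisfy the exact identity (2) at every sample size. With $\varphi(t)=t$ it gives their variance, and with the solution of Stein's equation it gives their normal shape. In both cases it is enough to know that the posterior distribution functions approach the true ones uniformly.

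## 6. Appendix

*Proof of Lemma 1.* Write $W=\xi/S$ as in (a), and regard $\psi=\varphi(W^Tb)$ as a function of $\xi$. Both $\psi$ and
$$
\xi_i\,\partial_i\psi=w_i\,(b_i-W^Tb)\,\varphi'(W^Tb)
$$
are bounded. For $\alpha>0$, the function $t^\alpha e^{-t}$ vanishes at $0$ and $\infty$ and has derivative $(\alpha-t)t^{\alpha-1}e^{-t}$. Integration by parts in $\xi_i$ therefore gives
$$
\mathcal E[\xi_i\,\partial_i\psi]=\mathcal E[(\xi_i-Np_i)\psi]=N\,\mathcal E[(w_i-p_i)\psi].
$$
The second equality holds because $\xi_i=Sw_i$ and $S$ is independent of $W$. Multiply by $a_i/N$ and sum over $i$. ∎

*Proof of Lemma 2.* By (b), under any pair of priors the posterior of $\Theta$ is the law of
$$
\sum_{i,j\ge1}w_iv_j\,h(X_i,Y_j)+R,
$$
where $R$ is the integral of $h$ against a measure of mass $r=1-(1-w_0)(1-v_0)$. Hence $0\le R\le r$. The law of $(W,V)$ does not depend on the base measures. The base measures $\delta_{X_0},\delta_{Y_0}$ turn the display into $W^TAV$, with $R=0$ for the stated positions and $R=r$ for the exchanged ones. ∎

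*Proof of Lemma 3.* We have
$$
g-\mu=(W-p)^T(AV)+(V-q)^T(A^Tp).
$$
Multiply by $\varphi(g)$ and take expectations. In the first term, hold $V$ fixed and apply Lemma 1 to $W$ with $a=b=AV$. In the second, hold $W$ fixed and apply it to $V$ with $a=A^Tp$ and $b=A^TW$. The result is
$$
\mathcal E[(g-\mu)\varphi(g)]=\mathcal E\Big[\Big(\frac{C_W(AV,AV)}{N_1}+\frac{C_V(A^Tp,A^TW)}{N_2}\Big)\varphi'(g)\Big].
$$
The entries of $AV$, $A^Tp$ and $A^TW$ are $\int h(X_i,\cdot)\,dG$, $\int h(\cdot,Y_j)\,d\bar F$ and $\int h(\cdot,Y_j)\,dF$. So the two numerators are $\tau_1$ and $\tau_2$. ∎

*Proof of Theorem 1.* Let $\|\cdot\|$ be the uniform norm. By the Glivenko–Cantelli theorem $D_1,D_2\to0$, and hence $\Delta\to0$, almost surely. All the estimates below hold for arbitrary fixed data.

*Step 1: the posterior is consistent.* The mean $\bar F$ is within $s/N_1$ of the empirical distribution function, so $\|\bar F-F_X\|\le D_1+s/N_1$.

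With $W=\xi/S$, put $M(x)=\sum_{i:X_i\le x}(\xi_i-N_1p_i)$. Then $S\,(F-\bar F)=M-M(\infty)\bar F$. The values of $M$ are partial sums of independent centered variables of total variance $N_1$, so Doob's maximal inequality gives $\mathcal E\|M\|^2\le4N_1$. Since $S$ is independent of $F$,
$$
N_1\,\mathcal E\|F-\bar F\|\le\mathcal E\|M\|+\mathcal E|M(\infty)|\le3\sqrt{N_1}.
$$
The same holds for the second sample. Therefore
$$
\delta=\max\big(\|F-F_X\|,\ \|\bar F-F_X\|,\ \|G-F_Y\|\big)\quad\text{satisfies}\quad\mathcal E[\delta]\le\Delta .
$$

*Step 2: $\tau$ is close to $\nu$.* If $f:\mathbb R\to[0,1]$ is monotone, then $f=\int_0^1I_{\{f>t\}}\,dt$, and each set $\{f>t\}$ is a half-line, empty or $\mathbb R$. Hence $|\int f\,dK-\int f\,dK'|\le\|K-K'\|$ for any distribution functions $K,K'$.

The function $h$ and the products of two factors $h$ occurring in (1) take values in $[0,1]$ and are monotone in each variable. We can therefore change the laws one variable at a time. In passing from $\tau_k$ to $\sigma_k^2$, the mean of the product moves by at most $3\delta$, and the mean of each factor by at most $2\delta$. So $|\tau_k-\sigma_k^2|\le7\delta$. Since $\sigma_k^2\le1$ and $0\le1/n_k-1/N_k\le\Delta/n_k$, we get
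$$
\mathcal E|\tau-\nu|\le8\Delta\varepsilon.\tag{4}
$$
Changing one law at a time in $\mu=\iint h\,d\bar F\,d\bar G$ and in $\hat\theta$ gives likewise
$$
|\mu-\hat\theta|\le s\varepsilon,\qquad|\hat\theta-\theta|\le D_1+D_2.\tag{5}
$$
By (2) with $\varphi(t)=t$, the variance of $g$ is $\mathcal E[\tau]$. Now (4) and (5) prove (i).

*Step 3: Stein's argument.* Let $\nu>0$ and $Z=(g-\mu)/\sqrt\nu$. Take a continuous $u:\mathbb R\to[0,1]$, let $\bar u=\int u\,d\Phi$, and set
$$
\varphi(z)=e^{z^2/2}\int_{-\infty}^z(u(t)-\bar u)\,e^{-t^2/2}\,dt=-e^{z^2/2}\int_z^\infty(u(t)-\bar u)\,e^{-t^2/2}\,dt .
$$
Then $\varphi'(z)-z\varphi(z)=u(z)-\bar u$. The first form for $z\le0$ and the second for $z\ge0$ show that
$$
|z\varphi(z)|\le e^{z^2/2}\int_{|z|}^\infty t\,e^{-t^2/2}\,dt=1,
$$
so $|\varphi'|\le2$. By (2) and (4),
$$
\big|\mathcal E[u(Z)]-\bar u\big|=\big|\mathcal E[\varphi'(Z)-Z\varphi(Z)]\big|=\big|\mathcal E[(1-\tau/\nu)\,\varphi'(Z)]\big|\le\frac{16\Delta\varepsilon}{\nu}.
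$$
The supremum of the left side over $u$ is $d_{TV}(g,N(\mu,\nu))$. Moving the normal mean from $\mu$ to $\hat\theta$ adds at most $|\mu-\hat\theta|/\sqrt\nu\le s\varepsilon/\sqrt\nu$. This proves (3) and (ii), with either center.

If $n_1=n_2=n$ and $\sigma>0$, then $\varepsilon/\nu=2/\sigma^2$, and (iii) follows from (ii). If $\sigma=0$, then (i) and (5) show that $\sqrt n(g-\mu)$ and $\sqrt n(g-\hat\theta)$ tend to zero in mean square. ∎

*Proof of Corollary 1.* By Theorem 1(ii), the lower and the upper probability of $\Theta>1/2$ both equal
$$
\Phi\big(Z_n+\sqrt n\,(\theta-\tfrac12)/\sigma\big)+o(1)
$$
almost surely. This converges in law to $0$, to a uniform variable on $[0,1]$, or to $1$ in the three cases. So the chance that it exceeds $1-\gamma$ tends to $0$, $\gamma$ or $1$, for the lower and the upper probability alike. The probability of an indeterminate outcome is the difference between these two chances. ∎
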